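# The Exact Order of the Smoothing Error for Sums of Norms, with Worst-Case Examples in Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal, Teboulle, and Yang minimize a sum of $N$ Euclidean norms by replacing each norm $\|r\|$ with $(\|r\|^2+\varepsilon^2)^{1/2}$. They bound the objective error by $N\varepsilon$ and suggest extrapolating to $\varepsilon=0$. We determine how this smoothing converges as $\varepsilon\to0$, for every fixed problem with full column rank and positive optimal value. The answer depends on an integer $d\le N$, the depth of the problem. The distance to the solution set is $O(\varepsilon)$ if $d=1$. Otherwise it has exact order $\varepsilon^{2^{d-1}/(2^d-1)}$, which Richardson extrapolation does not improve. The dual error has exact order $\varepsilon^{1/(2^d-1)}$ or $\varepsilon^{2/(2^d-1)}$. Depth proportional to $N$ occurs for a finite-difference model of the homogeneous simply supported square plate, under suitable sign-changing loads. For these loads the smoothed bending moments are wrong by a fixed amount on a fixed fraction of the plate, unless $\varepsilon$ is doubly exponentially small in $N$.

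## 1. Introduction

This paper concerns the error made when a limit analysis problem is smoothed. The CSSA algorithm of Ben-Tal, Teboulle, and Yang [4] converges to the minimizer $x_\varepsilon$ of a smoothed sum of $N$ norms, and Beck [3] has bounded its rate for fixed $\varepsilon$. The passage to $\varepsilon=0$ rests on Theorem 4.3 of [4], which bounds the objective error by $N\varepsilon$. Section 5 of [4] attaches to $x_\varepsilon$ a dual solution $y_\varepsilon$, which for a plate is the field of bending moments. Section 6 suggests extrapolating from a sequence of values of $\varepsilon$. We ask how accurate $x_\varepsilon$ and $y_\varepsilon$ are, and how much extrapolation can gain.

For polyhedral functions, under nondegeneracy assumptions, Bach [1] showed that Richardson extrapolation raises the order of smoothing methods. For degenerate problems the closest results are error bounds based on facial reduction [6]. Wang and Pang [12] bound the distance to the solution set of a convex quadratic system by the residual raised to the power $2^{-d}$, where $d$ is a degree of singularity. Sturm [10] extended this to linear matrix inequalities. Slow convergence of central paths in semidefinite programming is studied in [2] and [9]. Our depth is a degree of singularity of the dual optimal set, and Lemma 3.1 below is an instance of the argument of [12]. Repeated squaring, which underlies our examples, is a familiar source of doubly exponential numbers; see [8].

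Our first contribution is a set of two-sided estimates that hold for each problem with full column rank and positive optimal value, and not only in the worst case. The depth $d$ is defined in Section 2. In Section 3 we obtain the following exponents of $\varepsilon$, as $\varepsilon\to0$ with the data fixed.

| Depth | 1 | 2 | 3 | $d\ge2$ |
|---|---|---|---|---|
| Smoothed optimal value, beyond its linear term | 2 | 4/3 | 8/7 | $2^d/(2^d-1)$ |
| Distance of $x_\varepsilon$ from the solution set | at least 1 | 2/3 | 4/7 | $2^{d-1}/(2^d-1)$ |
| Error of $y_\varepsilon$ | 1 or 2 | 1/3 or 2/3 | 1/7 or 2/7 | $1/(2^d-1)$ or $2/(2^d-1)$ |

Section 4 shows that for $d\ge2$ the first two rows are also barriers to Richardson extrapolation of any degree.

Our second contribution is that large depth needs no specially designed matrix. In Section 5 we fix a finite-difference model of the homogeneous square plate and vary only the load. Every depth up to about $N/8$ occurs. For the deepest of these problems, accurate moments require $\log(1/\varepsilon)$ to be exponential in $N$, and the same holds for Huber smoothing. Section 6 gives a simpler example, essentially three line loads, of depth about $\sqrt N$. All these loads change sign, and we make no claim about the uniform load computed in [4].

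## 2. The Depth of a Sum of Norms

We consider the problem

$$\text{(P)}\qquad f^*:=\min\Big\{f(x):=\sum_{i=1}^N\|r_i(x)\|:\ x\in\mathbb R^n\Big\},\qquad r_i(x):=A_ix-b_i .$$

The weighted norms of [4] are covered by rescaling $A_i$ and $b_i$. Throughout, the stacked matrix $A$ has rank $n$, and $f^*>0$. Let $X^*$ be the solution set. Let $x_\varepsilon$ be the unique minimizer of $\sum_i(\|r_i(x)\|^2+\varepsilon^2)^{1/2}$, and let $\varphi(\varepsilon)$ be the minimum value.

Define

$$L:=\{y:A^Ty=0\},\qquad Y:=\{y\in L:\|y_i\|\le1\ \text{for all } i\},$$

$$\ell(y):=-b^Ty,\qquad S(y):=\sum_i\sqrt{1-\|y_i\|^2}.$$

For $y\in L$ we have $y^Tr(x)=\ell(y)$ for all $x$. By convex duality (compare [4, Section 5]),

$$f^*=\max_Y\ell,\qquad \varphi(\varepsilon)=\max_Y\,(\ell+\varepsilon S). \tag{2.1}$$

The second maximum is attained at a unique point $y_\varepsilon$. With $w_i:=(\|r_i(x_\varepsilon)\|^2+\varepsilon^2)^{1/2}$, it satisfies

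$$r_i(x_\varepsilon)=w_i(y_\varepsilon)_i,\qquad w_i\sqrt{1-\|(y_\varepsilon)_i\|^2}=\varepsilon. \tag{2.2}$$

Let $Y^*$ be the set of maximizers of $\ell$ on $Y$. Let $\bar y$ be the unique maximizer of the strictly concave function $S$ on $Y^*$. Put $P:=\{i:\|\bar y_i\|=1\}$ and let $R$ be its complement. In mechanical terms, $P$ is the plastic zone. The identity

$$f(x)-f^*=\sum_i\big(\|r_i(x)\|-\bar y_i^Tr_i(x)\big) \tag{2.3}$$

shows that $X^*$ is a polyhedron:

$$X^*=\{x:\ r_i(x)\in\mathbb R_+\bar y_i\ \ (i\in P),\quad r_i(x)=0\ \ (i\in R)\}. \tag{2.4}$$

Since $f^*>0$, the set $P$ is not empty.

**Lemma 2.1.** *If $y\in Y^*$, then $y_i=\bar y_i$ for all $i\in P$.*

*Proof.* Suppose $y_i\ne\bar y_i$ for some $i\in P$. At the point $\bar y+t(y-\bar y)$, the $i$th term of $S$ has grown from $0$ to at least $\sqrt{t(1-t)}\,\|y_i-\bar y_i\|$. By concavity, each other term has fallen by at most $t$. For small $t>0$ this contradicts the choice of $\bar y$. □

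Let $E:=\{Ax-\tau b: x\in\mathbb R^n,\ \tau\in\mathbb R\}$, so that $E^\perp=\{u\in L:\ell(u)=0\}$. For $J\subset P$, call $r\in E$ *$J$-admissible* if

$$r_i\in\mathbb R_+\bar y_i\quad(i\in P\setminus J),\qquad r_i=0\quad(i\in R).$$

Such a vector is a collapse mechanism of the structure from which the members in $J$ have been removed. Set $J_0:=\emptyset$ and

$$J_{k+1}:=J_k\cup\{i:\ r_i\ne0\text{ for some $J_k$-admissible } r\}. \tag{2.5}$$

The *depth* $d$ of (P) is the least $k$ with $J_k=P$.

A nonzero $\emptyset$-admissible vector $r=Ax-\tau b$ has $\tau f^*=\bar y^Tr>0$, so $x/\tau\in X^*$. Hence $J_1$ consists of the indices $i$ for which $r_i$ does not vanish identically on $X^*$. Thus $d=1$ is strict complementarity.

**Lemma 2.2.** *We have $1\le d\le\min(N,n+1)$. For each $0\le k<d$ there is a $J_k$-admissible vector $r^k$ that is nonzero in every block of $J_{k+1}\setminus J_k$. There is also $u^k\in E^\perp$ with*

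$$u^k_i=0\ \ (i\in J_k),\qquad \bar y_i^Tu_i^k=0\ \ (i\in J_{k+1}\setminus J_k),\qquad \bar y_i^Tu_i^k<0\ \ (i\in P\setminus J_{k+1}). \tag{2.6}$$

*Proof.* Suppose $J_k\ne P$, and consider the subspace

$$V:=\{(-\bar y_i^Tu_i)_{i\in P\setminus J_k}:\ u\in E^\perp,\ u_i=0\text{ for } i\in J_k\}.$$

A vector $\beta$ lies in $V^\perp$ if and only if some $r\in E$ has $r_i=\beta_i\bar y_i$ on $P\setminus J_k$ and $r_i=0$ on $R$. So the nonnegative vectors of $V^\perp$ correspond to the $J_k$-admissible vectors.

Tucker's theorem [11] states that a subspace and its orthogonal complement contain nonnegative vectors whose sum is strictly positive. Let $\alpha\in V$ and $\beta\in V^\perp$ be such vectors. Every nonnegative vector of $V^\perp$ vanishes on the support of $\alpha$. Therefore $\beta$ has support $J_{k+1}\setminus J_k$ and $\alpha$ has support $P\setminus J_{k+1}$. This gives $r^k$ and $u^k$.

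If $J_{k+1}=J_k$, then $\bar y+tu^k\in Y^*$ for small $t>0$, contrary to Lemma 2.1. So the sets increase strictly until they reach $P$, and $d\le N$. The vectors $r^0,\dots,r^{d-1}$ have triangular supports and are therefore independent. Hence $d\le\dim E\le n+1$. □

The depth can be computed without knowing $\bar y$.

**Lemma 2.3.** *Let $y^*\in Y^*$ and $P^*:=\{i:\|y_i^*\|=1\}$. Suppose that the recursion (2.5), run with $(y^*,P^*)$ in place of $(\bar y,P)$, first reaches $P^*$ at step $k$. Then $P=P^*$ and $d=k$.*

*Proof.* Let $y\in Y^*$ and $u:=y-y^*\in E^\perp$. Suppose $u$ vanishes on $J_j$. For a $J_j$-admissible $r$,

$$0=u^Tr=\sum_{i\in P^*\setminus J_j}\|r_i\|\,u_i^Ty_i^*,\qquad\text{while}\quad u_i^Ty^*_i\le-\tfrac12\|u_i\|^2 .$$

So $u$ vanishes on $J_{j+1}$. By induction $\bar y=y^*$ on $P^*$, whence $P^*\subset P$. Lemma 2.1 gives $P\subset P^*$, and the two recursions coincide. □

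**Example 1: Beams and Trusses.** If all blocks are scalar, (2.6) forces $u^0$ to vanish on $J_1$. Then $\bar y+tu^0\in Y^*$ for small $t>0$, and Lemma 2.1 gives $d=1$.

**Example 2: Location.** In the Fermat–Weber problem with distinct anchors, at most one residual vanishes at a solution. Hence $d\le2$.

**Example 3: A Chain.** For $N\ge2$, minimize $\sum_{k=1}^N(a_k^2+a_{k+1}^2)^{1/2}$ subject to $\sum_ka_k=1$ and $a_{N+1}=0$. Eliminating $a_1$ gives a problem (P) with $n=N-1$. The point $a=(1,0,\dots,0)$ and the blocks $y_k^*=(1,0)$ are optimal.

For $J=\{1,\dots,k\}$, admissibility forces $a_j=0$ for $j\ge k+2$, and it permits $a_{k+1}=1$. So $J_k=\{1,\dots,k\}$ and $d=N=n+1$. The bound of Lemma 2.2 is attained.

## 3. Error Analysis

Put

$$\theta:=2^{-d},\qquad \gamma:=\frac1{1-\theta}=\frac{2^d}{2^d-1}.$$

In this section and the next, $c$ and $C$ denote positive constants that depend on the data but not on $\varepsilon$ or $y$. The symbol $\asymp$ means that the ratio of the two sides lies between such constants for all small $\varepsilon$.

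For $y\in Y$ write $u:=y-\bar y$, $g:=f^*-\ell(y)$ and $s_i:=1-\|y_i\|^2$. Note that $0\le g\le2f^*$. For $i\in P$ let $\mu_i:=-\bar y_i^Tu_i$, so that

$$2\mu_i=\|u_i\|^2+s_i. \tag{3.1}$$

Let $S_R$ be the part of $S$ indexed by $R$. It is smooth near $\bar y$.

**Lemma 3.1.** *For $y\in Y$ and $i\in J_k$ we have $\|u_i\|+\sqrt{s_i}\le Cg^{2^{-k}}$. Moreover, $S(y)-S(\bar y)\le Cg^\theta$.*

*Proof.* We use induction on $k$. Write $r^{k-1}=Ax-\tau b$. Since $u^Tr^{k-1}=-\tau g$,

$$\sum_{i\in J_k\setminus J_{k-1}}\|r_i^{k-1}\|\,\mu_i=\tau g+\sum_{i\in J_{k-1}}u_i^Tr_i^{k-1}\le Cg^{2^{1-k}}.$$

All $\mu_i$ are nonnegative, so (3.1) gives the first assertion.

Let $U:=\{\delta\in E^\perp:\delta_P=0\}$. For small $\delta\in U$ we have $\bar y+\delta\in Y^*$. Hence $\nabla S_R(\bar y)\perp U$. On $L$, the linear map $u\mapsto(u_P,\ell(u))$ has kernel $U$. So the component $u''$ of $u$ orthogonal to $U$ satisfies

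$$\|u''\|\le C(\|u_P\|+g)\le Cg^\theta. \tag{3.2}$$

By concavity, $S(y)-S(\bar y)\le\sum_{i\in P}\sqrt{s_i}+\nabla S_R(\bar y)^Tu''\le Cg^\theta$. □

The next lemma shows that this estimate is attained in every problem.

**Lemma 3.2.** *For all small $t>0$ there is $y\in Y$ with $g=tf^*$ and $S(y)-S(\bar y)\ge ct^\theta$.*

*Proof.* Let $\kappa>0$ be a constant to be chosen, and let $t\le\kappa^2$. Put $t_0:=t$ and $t_{k+1}:=\kappa\sqrt{t_k}$. This sequence is nondecreasing. Define

$$y:=(1-t_0)\bar y+\sum_{k=0}^{d-2}t_{k+1}u^k .$$

Then $y\in L$ and $g=tf^*$. For $i\in J_{k+1}\setminus J_k$, (2.6) gives

$$\mu_i\ge c_1t_k,\qquad \|u_i\|\le C_1t_{k+1}=C_1\kappa\sqrt{t_k},$$

with $c_1,C_1$ independent of $\kappa$. Choose $\kappa^2=c_1/C_1^2$. Then $s_i\ge c_1t_k$ by (3.1).

Also $\|u\|\le Ct_{d-1}$, and $t_{d-1}$ is a constant multiple of $t^{2\theta}$. For small $t$, therefore, $y\in Y$ and $S_R$ changes by $O(t^{2\theta})$. Each block in $P\setminus J_{d-1}$ adds at least $ct^\theta$ to $S$. □

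**Theorem 3.1.** *As $\varepsilon\to0$,*

$$\varphi(\varepsilon)-f^*-\varepsilon S(\bar y)\asymp\varepsilon^\gamma,\qquad f^*-\ell(y_\varepsilon)\asymp\varepsilon^\gamma .$$

*Proof.* By (2.1), the first quantity equals $\psi:=\max_{Y}\{\varepsilon(S(y)-S(\bar y))-g\}$. Apply Lemma 3.2 with $t=\eta\varepsilon^\gamma$, where $\eta$ is a small constant. Since $1+\gamma\theta=\gamma$, this gives $\psi\ge c\varepsilon^\gamma$. At $y=y_\varepsilon$, Lemma 3.1 then yields

$$c\varepsilon^\gamma\le\psi\le C\varepsilon g^\theta-g .$$

These inequalities imply $g\ge c\varepsilon^\gamma$ and $g\le C\varepsilon^\gamma$. It follows that $\psi\le C\varepsilon^\gamma$. □

From now on $y=y_\varepsilon$ and $r=r(x_\varepsilon)$, so that $\varepsilon\asymp g^{1-\theta}$. We have $g\to0$ and $S(y)\ge S(\bar y)$, and therefore $y\to\bar y$. By (2.2), $w_i=O(\varepsilon)$ for $i\in R$. All $w_i$ are bounded, because their sum is $\varphi(\varepsilon)$. Finally, $\nabla S(y)=-r/\varepsilon$ is orthogonal to $E^\perp$.

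**Lemma 3.3.** *Let $W_k:=\sum_{i\in P\setminus J_k}w_i$. Then*

(i) $\|u\|\le C(\|u_P\|+g)\le Cg^\theta$;

(ii) $W_k\asymp g^{1-2^{-k}}$ *for* $0\le k\le d-1$;

(iii) $s_i\asymp g^{2\theta}$ *for* $i\in P\setminus J_{d-1}$.

*Proof.* Let $G:=\nabla S_R(y)-\nabla S_R(\bar y)$. The function $\sqrt{1-\|\cdot\|^2}$ is strongly concave with modulus $1$, and it is smooth near $\bar y_i$ for $i\in R$. Hence

$$G^Tu\le-\|u_R\|^2,\qquad\|G\|\le C\|u_R\|. \tag{3.3}$$

Since $G\perp U$, we get $\|u_R\|^2\le-G^Tu''\le C\|u_R\|\,\|u''\|$. With (3.2), this proves (i).

For $0\le k\le d-2$, expand $r^Tu^k=0$ by (2.2) and (2.6):

$$-\sum_{i\in P\setminus J_{k+1}}w_i\,y_i^Tu_i^k=\sum_{i\in J_{k+1}\setminus J_k}w_i\,u_i^Tu_i^k+\sum_{i\in R}r_i^Tu_i^k .$$

Since $y\to\bar y$, the left side is at least $cW_{k+1}$. Lemma 3.1 therefore gives

$$W_{k+1}\le C\big(W_k\,g^{2^{-k-1}}+\varepsilon\big). \tag{3.4}$$

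Here $\varepsilon=o(g^{1-2^{-k-1}})$. Starting from $W_0\le C$, we obtain the upper bounds in (ii).

For $i\in P\setminus J_{d-1}$, Lemma 3.1 gives $w_i=\varepsilon/\sqrt{s_i}\ge cg^{1-2\theta}$. This is the lower bound in (ii) for $k=d-1$. The remaining lower bounds follow from (3.4) by downward induction, the term $\varepsilon$ being negligible at each step.

Finally, for $i\in P\setminus J_{d-1}$ we have $\sqrt{s_i}\ge\varepsilon/W_{d-1}\ge cg^\theta$. With Lemma 3.1, this proves (iii). □

We can now estimate the primal error.

**Theorem 3.2.** *If $d=1$, then $\operatorname{dist}(x_\varepsilon,X^*)=O(\varepsilon)$. If $d\ge2$, then*

$$\operatorname{dist}(x_\varepsilon,X^*)\asymp\varepsilon^{\gamma/2}=\varepsilon^{2^{d-1}/(2^d-1)} .$$

*In both cases,*

$$f(x_\varepsilon)-f^*=\varepsilon\sum_{i\in R}\|\bar y_i\|\Big(\frac{1-\|\bar y_i\|}{1+\|\bar y_i\|}\Big)^{1/2}+O(\varepsilon^\gamma). \tag{3.5}$$

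*Proof.* For $i\in P$, (3.1) gives $2y_i^Tu_i=\|u_i\|^2-s_i$. Substitute this in $r^Tu=-g$ and use $w_is_i=\varepsilon\sqrt{s_i}$. By Lemmas 3.1 and 3.3,

$$\sum_{i\in P}w_i\|u_i\|^2=\varepsilon\sum_{i\in P}\sqrt{s_i}-2g-2\sum_{i\in R}r_i^Tu_i\le C\varepsilon g^\theta\le C\varepsilon^\gamma. \tag{3.6}$$

Thus $\|r_i-w_i\bar y_i\|=w_i\|u_i\|\le C\varepsilon^{\gamma/2}$ on $P$. On $R$ we have $\|r_i\|\le C\varepsilon\le C\varepsilon^{\gamma/2}$. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Applied to (2.4), it gives the upper bounds on the distance.

Let $d\ge2$. The affine map $x\mapsto(r_i(x))_{i\in P\setminus J_1}$ vanishes on $X^*$. By (2.2) and Lemma 3.3(ii),

$$\big\|(r_i(x_\varepsilon))_{i\in P\setminus J_1}\big\|\asymp W_1\asymp\varepsilon^{\gamma/2}. \tag{3.7}$$

This gives the lower bound.

For (3.5) we use (2.3). The term with index $i\in P$ lies between $0$ and $\frac12w_i\|u_i\|^2$, and so is $O(\varepsilon^\gamma)$ by (3.6). The term with index $i\in R$ equals $\varepsilon(\|y_i\|-\bar y_i^Ty_i)/\sqrt{s_i}$. The factor multiplying $\varepsilon$ is Lipschitz near $\bar y_i$, and $\|u_i\|=O(\varepsilon^{\gamma-1})$. □

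The primal exponent always exceeds $1/2$. By Example 3, no larger constant is valid for the whole class. The dual solution behaves much worse. Let

$$T:=\{\delta\in E^\perp:\ \delta_i=0\ \ (i\in J_{d-1}),\quad \bar y_i^T\delta_i=0\ \ (i\in P)\}.$$

**Theorem 3.3.** *As $\varepsilon\to0$,*

$$\operatorname{dist}(y_\varepsilon,Y^*)\asymp\|y_\varepsilon-\bar y\|\asymp\begin{cases}\varepsilon^{2/(2^d-1)}&\text{if }\nabla S_R(\bar y)\perp T,\\ \varepsilon^{1/(2^d-1)}&\text{otherwise.}\end{cases}$$

*Proof.* By Lemmas 2.1 and 3.3(i),

$$\|u_P\|\le\operatorname{dist}(y,Y^*)\le\|u\|\le C(\|u_P\|+g).$$

It therefore suffices to show that $\|u_P\|\asymp g^{2\theta}$ in the first case and $\|u_P\|\asymp g^\theta$ in the second. For $\delta\in T$, the relation $\nabla S(y)^T\delta=0$ reads

$$\sum_{i\in P\setminus J_{d-1}}\frac{u_i^T\delta_i}{\sqrt{s_i}}=\nabla S_R(y)^T\delta. \tag{3.8}$$

In the second case, fix $\delta\in T$ with $\nabla S_R(\bar y)^T\delta=1$. The right side of (3.8) tends to $1$, so Lemma 3.3(iii) gives $\|u_P\|\ge cg^\theta$. The upper bound is in Lemma 3.1.

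In the first case, the lower bound follows from $s_i\le2\|u_i\|$ and Lemma 3.3(iii). For the upper bound, write $u=\delta+e$ with $\delta\in T$ and $e\perp T$. On $L$, the map $u\mapsto(\ell(u),u_{J_{d-1}},(\mu_i)_{i\in P})$ has kernel $T$. Lemma 3.1 and (3.1) therefore give $\|e\|\le Cg^{2\theta}$. By (3.3), the right side of (3.8) equals

$$G^T(u-e)\le\|G\|\,\|e\|\le Cg^{3\theta}.$$

Put $a:=\|u_{P\setminus J_{d-1}}\|$. Then (3.8) and Lemma 3.3(iii) give $a^2\le C(ag^{2\theta}+g^{4\theta})$, so $a\le Cg^{2\theta}$. The blocks in $J_{d-1}$ obey the same bound by Lemma 3.1. □

## 4. The Limits of Extrapolation

An *extrapolation rule of degree $l$* consists of distinct numbers $\rho_0,\dots,\rho_l>0$ and coefficients $\alpha_0,\dots,\alpha_l$ with sum $1$. It returns

$$\hat x_\varepsilon:=\sum_j\alpha_jx_{\rho_j\varepsilon},\qquad\hat\varphi(\varepsilon):=\sum_j\alpha_j\varphi(\rho_j\varepsilon).$$

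Let $\pi(\beta):=\sum_j\alpha_j\rho_j^\beta$. Richardson's rule is determined by $\pi(1)=\dots=\pi(l)=0$.

**Corollary 4.1.** *For each rule of degree $l$, and every depth $d\ge2$ with at most $l$ exceptions, every problem of depth $d$ satisfies*

$$|\hat\varphi(\varepsilon)-f^*|\ge c\varepsilon^\gamma,\qquad\operatorname{dist}(\hat x_\varepsilon,X^*)\ge c\varepsilon^{\gamma/2}$$

*for all small $\varepsilon$. For Richardson's rule there are no exceptions.*

*Proof.* The functions $\varphi$ and $x_\varepsilon$ are semialgebraic in $\varepsilon$. A semialgebraic function that is not identically zero near $0^+$ has the form $a\varepsilon^\beta(1+o(1))$ with $a\neq0$; see [5]. So Theorem 3.1 and (3.7) provide $a>0$ and $\zeta\ne0$ such that

$$\hat\varphi(\varepsilon)-f^*=\pi(1)S(\bar y)\varepsilon+\big(a\pi(\gamma)+o(1)\big)\varepsilon^\gamma,$$

$$(r_i(\hat x_\varepsilon))_{i\in P\setminus J_1}=\big(\pi(\gamma/2)\zeta+o(1)\big)\varepsilon^{\gamma/2}.$$

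Both bounds follow unless $\gamma$ or $\gamma/2$ is a zero of $\pi$.

A nonzero combination of $l+1$ distinct real exponentials has at most $l$ real zeros. As $d$ ranges over $2,3,\dots$, the numbers $\gamma$ and $\gamma/2$ are all distinct, and none is an integer. □

## 5. The Simply Supported Plate

Take the mesh $\{0,\dots,m\}^2$, with deflection $v=0$ on the boundary, so that $n=(m-1)^2$. At an interior node $z$ let $H_zv:=(v_{11},v_{22},v_{12})(z)$, where

$$v_{kk}(z):=v(z+e_k)-2v(z)+v(z-e_k),$$

$$v_{12}(z):=v(z+e_1+e_2)-v(z+e_1)-v(z+e_2)+v(z).$$

These triples carry the Frobenius inner product, in which the third component has weight $2$. The source [4] does not specify a stencil. With equal weights, ours gives the usual 13-point biharmonic operator away from the boundary.

For a load $q$ and a penalty $\sigma>1$, problem (2.9) of [4] becomes

$$\min_v\ \sum_z\|H_zv\|+\sigma|1-q^Tv|. \tag{5.1}$$

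It has $N=n+1$ terms. Its dual maximizes the load factor $\lambda$ over moment fields $M$ with

$$\sum_z\langle M_z,H_zv\rangle=\lambda\,q^Tv\ \text{ for all }v,\qquad\|M_z\|\le1,\qquad|\lambda|\le\sigma. \tag{5.2}$$

The dual vector is $y=(M,\lambda/\sigma)$.

We prescribe a field $M^*$ and define the load by

$$q^Tv:=\sum_z\langle M_z^*,H_zv\rangle. \tag{5.3}$$

Suppose that $\|M_z^*\|\le1$ for all $z$, and that some $v\ne0$ has $q^Tv=\sum_z\|H_zv\|$. Then $(M^*,1)$ is optimal, and the penalty term lies outside $P^*$. The vectors of $E$ with zero penalty block are exactly the fields $Hv$, so admissibility is a condition on $Hv$ alone.

Let $\delta_p$ be the unit deflection at a node $p$. We number seven nodes around $p$ as follows. The Hessian of $\delta_p$ is supported on nodes 0–5.

| Node $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $z-p$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(-1,0)$ | $(0,-1)$ | $(-1,-1)$ | $(1,1)$ |
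| $h_k:=H_z\delta_p$ | $(-2,-2,1)$ | $(1,0,0)$ | $(0,1,0)$ | $(1,0,-1)$ | $(0,1,-1)$ | $(0,0,1)$ | $0$ |

Consider the nodes of $[2,m-2]^2$ with both coordinates even. Traverse those in the rows $2,6,10,\dots$, alternately to the right and to the left. Join consecutive rows through the single node between their ends. This gives a path $p_1,p_2,\dots$ that moves right, left or up in steps of length $2$. It has at least

$$D:=\lfloor m/4\rfloor\,(\lfloor m/2\rfloor-1)\sim N/8$$

points. Fix $1\le d\le D$ and keep the first $d$ of them.

The supports of $H\delta_{p_i}$ and $H\delta_{p_j}$ are disjoint unless $|i-j|\le1$. For $j\ge2$, the supports for $p_{j-1}$ and $p_j$ share only the midpoint of these two points. We call it the *entry node* of $p_j$. Let $P_j$ be the support of $H\delta_{p_j}$ with the entry node removed. Thus $|P_1|=6$, and $|P_j|=5$ for $j\ge2$. Define

$$M_z^*:=\frac{H_z\delta_{p_j}}{\|H_z\delta_{p_j}\|}\quad(z\in P_j),\qquad M_z^*:=0\quad\text{at all other nodes}. \tag{5.4}$$

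Node 6 of $p_j$ has two odd coordinates. So it either lies in no $P_i$ or is node 5 of the point $p_j+(2,2)$. In the latter case that point comes later on the path, because the path never descends.

**Lemma 5.1.** *For $2\le j\le d$ there is a field $\xi^j$, supported on nodes 0–6 of $p_j$, such that $\sum_z\langle\xi_z^j,H_zv\rangle=0$ for all $v$, and*

$$\langle\xi_z^j,M_z^*\rangle=-1\quad(z\in P_j),\qquad\langle\xi_z^j,M_z^*\rangle=0\quad(z\notin P_j).$$

*Moreover, $\|\xi_z^j\|\le C_0$ for an absolute constant $C_0\ge1$.*

*Proof.* Write $[k]$ for evaluation at node $k$. Since differences commute, every $v$ satisfies

$$\begin{aligned}
\text{(a)}\quad v_{11}[2]-v_{11}[0]&=v_{12}[0]-v_{12}[3],\\
\text{(b)}\quad v_{22}[1]-v_{22}[0]&=v_{12}[0]-v_{12}[4],\\
\text{(c)}\quad v_{11}[6]-v_{11}[1]&=v_{12}[1]-v_{12}[0],\\
\text{(d)}\quad v_{22}[6]-v_{22}[2]&=v_{12}[2]-v_{12}[0],\\
\text{(e)}\quad v_{11}[0]-v_{11}[4]&=v_{12}[4]-v_{12}[5].
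\end{aligned}$$

Regard these as linear equations for seven triples. Restrict them to the subspace on which

- the triple at each node $k$ of $P_j$ is $a_kh_k$;
- the triple at the entry node is a multiple of $M^*$ there;
- the triple at node 6 is a multiple of $h_5$.

We claim that the equations force all five numbers $a_k$ to vanish. There are three cases.

*Step to the right.* The entry node is 3, and it carries $a'h_1$. Equation (a) reads $2a_0=a_0$. Then (b), (c), (d), (e) give in turn $a_4=a_1=a_2=a_5=0$.

*Step up.* The entry node is 4, and it carries $a'h_2$. Equation (b) reads $2a_0=a_0$. Then (a), (c), (d), (e) give $a_3=a_1=a_2=a_5=0$.

*Step to the left.* The entry node is 1, and it carries $a'h_3$. Equation (c) reads $-a'=-a'-a_0$. Then (a), (b), (d), (e) give $a_3=a_4=a_2=a_5=0$.

It follows that, on this subspace, the functional $-\sum_ka_k\|h_k\|$ is a linear combination of the five equations. Write that combination, on the whole space of triples, as $\sum_z\langle\xi_z^j,\cdot\,\rangle$. The field $\xi^j$ has the stated properties. It can be chosen to depend only on the case, which gives $C_0$. □

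**Theorem 5.1.** *For every $1\le d\le D$ and $\sigma>1$, problem (5.1) with the load (5.3), (5.4) has optimal value $1$, plastic zone $P=P_1\cup\dots\cup P_d$, and depth $d$.*

*Proof.* The deflection $\delta_{p_1}$ shows that $(M^*,1)$ is optimal. We run (2.5) with $M^*$ and show by induction that $J_k=P_1\cup\dots\cup P_k$.

The field $H\delta_{p_{k+1}}$ is $J_k$-admissible and is nonzero throughout $P_{k+1}$. Conversely, let $Hv$ be $J_k$-admissible and let $j\ge k+2$. The support of $\xi^j$ avoids $J_k$, so $H_zv=\|H_zv\|M_z^*$ on that support. Lemma 5.1 gives

$$0=\sum_z\langle\xi_z^j,H_zv\rangle=-\sum_{z\in P_j}\|H_zv\| .$$

Hence $J_{k+1}=J_k\cup P_{k+1}$. Lemma 2.3 completes the proof. □

The depth of any problem (5.1) is at most $N$, so the largest depth is of exact order $N$. Combine this with Corollary 4.1. For any rule of degree $l\le D-2$, some load makes the error of the extrapolated collapse factor at least of order $\varepsilon^{1+1/(2^{D-l}-1)}$. In the worst case, extrapolation thus improves the exponent $1$ of [4, Theorem 4.3] only by an amount exponentially small in $N$.

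The constants in Section 3 depend on the data. The next theorem has no such dependence, and it also covers other smoothings. Let $\omega:[0,1]\to[0,1]$ be continuous, with $\omega(\rho)\ge1-\rho^2$ and $\omega(1)=0$. Let $(M^\varepsilon,\lambda^\varepsilon)$ be any maximizer of

$$\lambda+\varepsilon\sum_z\omega(\|M_z\|)+\varepsilon\,\omega(|\lambda|/\sigma) \tag{5.5}$$

subject to (5.2). The smoothing of [4] is $\omega(\rho)=\sqrt{1-\rho^2}$. Huber smoothing is $\omega(\rho)=1-\rho^2$.

**Theorem 5.2.** *There are positive constants $c,C,d_0$, depending only on $\omega$, with the following properties. Let $d_0\le d\le D$ and $\sigma>1$, and take the load of Theorem 5.1. Every optimal moment field then equals $M^*$, and so has norm $1$, on $P$.*

(i) *If $\varepsilon\ge2^{-2^{d/2}}$, then $\|M_z^\varepsilon\|\le1-c$ at no fewer than $cd$ nodes of $P$.*

(ii) *If $\varepsilon\le1/N$, then $\|M_z^\varepsilon-M_z^*\|\le C(N\varepsilon)^{2^{-d}}$ for all $z\in P$.*

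*Proof.* The statement about optimal fields is Lemma 2.1.

(i) Put $\kappa:=1/(3C_0)$, $t_1:=\kappa^22^{-2^{d/2}}$ and $t_{j+1}:=\kappa\sqrt{t_j}$. The sequence increases and stays below $\kappa^2$. For $j\ge d/2+1$ it satisfies $t_j\ge\kappa^2/2$. The field

$$M:=(1-t_1)M^*+\sum_{j=2}^dt_j\xi^j$$

is in equilibrium with the load factor $1-t_1$.

Let $z\in P_j$ and $u_z:=M_z-M_z^*$. Lemma 5.1 gives $-\langle u_z,M_z^*\rangle\ge t_j$. Apart from $\xi^j$, at most one field $\xi^i$ is nonzero at $z$, and it has $i\le j+1$. Hence $\|u_z\|\le3C_0t_{j+1}=\sqrt{t_j}$, and

$$1-\|M_z\|^2\ge2t_j-t_j=t_j .$$

Outside $P$, the field $M$ is nonzero at no more than $d$ nodes. At these nodes its norm is at most $C_0\kappa^2=\kappa/3$. So $(M,1-t_1)$ satisfies (5.2). At least $(d-1)/2$ indices $j\le d$ have $t_j\ge\kappa^2/2$. For $d\ge5$ we obtain

$$\sum_z\omega(\|M_z\|)\ \ge\ n-|P|-\frac{d\kappa^2}9+\frac{5(d-1)\kappa^2}4\ \ge\ n-|P|+\frac{8d\kappa^2}9 .$$

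Now compare $(M^\varepsilon,\lambda^\varepsilon)$ with $(M,1-t_1)$ in (5.5). Using $\lambda^\varepsilon\le1$, $0\le\omega\le1$ and $t_1\le\varepsilon$, we find

$$\sum_{z\in P}\omega(\|M_z^\varepsilon\|)\ \ge\ \frac{8d\kappa^2}9-2\ \ge\ \frac{d\kappa^2}2\qquad\text{for } d\ge6/\kappa^2 .$$

Since $|P|\le6d$, at least $d\kappa^2/4$ of these terms are at least $\kappa^2/24$. As $\omega$ is continuous and $\omega(1)=0$, the corresponding norms are bounded away from $1$.

(ii) Comparison with $(M^*,1)$ gives $g:=1-\lambda^\varepsilon\le N\varepsilon\le1$. Put $u:=M^\varepsilon-M^*$ and $\Lambda_j:=\max_{z\in P_j}(-\langle u_z,M_z^*\rangle)$, with $\Lambda_0:=0$. By (3.1), $\|u_z\|^2\le2\Lambda_j$ on $P_j$.

Equilibrium gives $\sum_z\langle u_z,H_z\delta_{p_j}\rangle=-g\,q^T\delta_{p_j}$. The entries of $q$ are bounded by an absolute constant, and the entry node of $p_j$ lies in $P_{j-1}$. Hence

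$$\Lambda_j\le C_1\big(g+\sqrt{\Lambda_{j-1}}\big)$$

for an absolute constant $C_1\ge1$. Induction yields $\Lambda_j\le4C_1^2g^{2^{1-j}}$, which proves (ii). □

For $d=D$ and a small fixed tolerance on the plastic zone, the two parts together show that the smoothing parameter required is $\varepsilon=2^{-2^{\Theta(N)}}$.

## 6. An Example with Line Loads

Large depth also arises in a state of pure bending. Let $m\ge5$, and let $\chi_k$ be the deflection equal to $1$ at the interior nodes of row $k$ and $0$ elsewhere. Define

$$M_z^*:=\frac{H_z\chi_1}{\|H_z\chi_1\|}\quad\text{on row }1,\qquad M_z^*:=(0,1,0)\quad\text{on rows }2,\dots,m-1.$$

Summation by parts identifies the load (5.3). It consists of uniform line loads of intensities $3$, $-2$ and $-1$ on rows $1$, $2$ and $m-1$, modified at six nodes next to the two lower corners.

**Proposition 6.1.** *For this load and any $\sigma>1$, problem (5.1) has depth $m-2$, and $M^*$ is its only optimal moment field.*

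*Proof.* For $k\le m-2$, the field $H\chi_k$ equals $(0,1,0)$ on row $k+1$ and vanishes above that row. In particular, $\chi_1$ shows that $(M^*,1)$ is optimal.

Let $J$ be empty if $k=1$, and let it consist of rows $1,\dots,k$ if $k\ge2$. Then $H\chi_k$ is $J$-admissible. Conversely, any $J$-admissible field $Hv$ has $v_{11}=0$ on all rows above $k$. Since $v$ vanishes at both ends of each row, $v=0$ on those rows. Hence $Hv=0$ above row $k+1$.

It follows that $J_k$ consists of rows $1,\dots,k+1$. Lemmas 2.3 and 2.1 give the result. □

The plate computed in [4] has 2500 variables, which corresponds here to $m=51$. On that mesh the line loads above give $d=49$. By Theorem 3.3, the smoothed moments converge with exact order $\varepsilon^\beta$, where $0<\beta<4\cdot10^{-15}$.
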